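\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\M}{\mathcal{M}}

\title{Almost Strategy-Proof Stable Mechanisms\\ beyond the Maximal Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matching with contracts and monotone student preferences, a college whose choice function is not equivalent to one satisfying substitutability and the law of aggregate demand rules out stable and strategy-proof mechanisms for some unit demand competitors (Schlegel, 2020). We ask how far this impossibility extends to random mechanisms that are always stable and in which a misreport gains at most $\varepsilon$ in probability. We construct such a college, with $12k+1$ students and two contract terms, for which $\varepsilon=2^{-k}$ is attainable with any further students and any competitors that satisfy substitutability and the law of aggregate demand. If the market has exactly $n$ students and $m$ terms, the threshold below which the impossibility survives for every such college is $n^{-\Theta(n)}$ for fixed $m\ge2$ and $2^{-\Theta(m)}$ for fixed $n\ge3$. With unrestricted preferences and fixed $n$, it is at least inverse polynomial in $m$.
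\emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}
Many clearing houses decide both who is matched to whom and on which terms. Often the terms are stipends or salaries, and every applicant prefers more to less. For this case, \citet{Schlegel} determines when stability is compatible with strategy-proofness. It suffices that each college's choice function is equivalent, as far as the cumulative offer algorithm is concerned, to one that satisfies substitutability and the law of aggregate demand. We call such choice functions admissible. The condition is also necessary in the maximal domain sense: an inadmissible college can be combined with unit demand competitors so that every stable mechanism is manipulable.

The necessity result does not say how much can be gained by manipulating. A designer who may draw lots among stable allocations would probably accept a mechanism in which lying pays once in a billion draws. So one would like to strengthen the result to a lower bound on the gain from manipulation. In this paper we show that there is such a bound, but that it has to be exponentially small.

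Our first result (Theorem~\ref{open}) is an inadmissible college with $12k+1$ students and two terms, admission with and without a stipend. Whatever students are added to the market, and whatever competitors satisfying substitutability and the law of aggregate demand, there is a random mechanism that always selects a stable allocation and in which no misreport gains more than $2^{-k}$. This bound holds at every profile of monotone preferences.

We then fix the set of students, as in the maximal domain theorem. With $n$ students and $m\ge2$ terms, there are inadmissible colleges for which the gain can be held to $1/\lfloor n/2\rfloor!$ if $n\ge4$, and to about $2^{-n(m-1)/3}$ if $n\ge3$ (Theorem~\ref{closed}). Conversely, a stable random mechanism with sufficiently small gains can be rounded to a deterministic, stable and strategy-proof one (Theorem~\ref{round}). Together, the results determine the order of the exponent in each parameter when the other is fixed (Corollary~\ref{rate}). The exponential dependence on $m$ is due to monotonicity. If students may rank terms freely, then for fixed $n$ the unavoidable gain is at least inverse polynomial in $m$.

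The constructions share one idea. A student's incentives depend only on her own lottery, whereas stability depends on the joint outcome. We give individual students a small chance of better terms and then choose how these chances are correlated. The resulting allocations are stable at sets of offers that the cumulative offer algorithm never reaches. They make room for a larger chance for the next student, and the probabilities multiply until the offending choice of the college is avoided altogether.

\subsection{Related Literature}
The closest results are the maximal domain theorems of \citet{HKW} and \citet{Schlegel}. Later work by \citet{Kasuya} and \citet{HK26} studies when strategy-proofness implies group-strategy-proofness in the general model. These papers treat exact incentive constraints, and we know of no earlier quantitative version of the necessity results. \citet{HK17} prove that there is at most one stable and strategy-proof mechanism. Our proof of Theorem~\ref{round} follows their idea of induction on the length of preference lists and keeps track of the error.

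Approximate incentives in stable matching have mainly been studied in large random markets \citep{IM,KP}. Our notion is a worst case one. It is in the spirit of \citet{BP}, who ask how much slack is needed to escape the impossibility of strategy-proof voting and find a threshold that is inverse polynomial in the number of voters. Rearranging stable matchings without changing individual lotteries is familiar from the lattice structure of stable matchings, see \citet{TS}. Lemma~\ref{join} adapts the usual counting argument for the lattice operations under the law of aggregate demand \citep{Fleiner}.

\section{Model and Known Results}
\subsection{Model}
We use the model of \citet{Schlegel}. There are finite sets of {\bf colleges} $C$, {\bf students} $S$ and totally ordered {\bf terms} $T$, and a set of {\bf contracts} $X\subseteq C\times S\times T$. For $Y\subseteq X$, the contracts of agent $i$ in $Y$ are denoted by $Y_i$. College $c$ has a choice function $Ch_c$ that selects from each $Y$ a subset of $Y_c$ with at most one contract per student. All choice functions satisfy the {\bf irrelevance of rejected contracts (IRC)}: removing a contract that is not chosen leaves the choice unchanged. For $Y\subseteq X_c$, let $Y^{\min}$ consist of each student's contract with the worst term in $Y$. A choice function is {\bf monotone} if $Ch_c(Y)\subseteq Y^{\min}$ for all $Y\subseteq X_c$.

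Student $s$ has strict preferences $\succ_s$ over $X_s\cup\{\emptyset\}$. Unless stated otherwise, true and reported preferences are {\bf monotone}: at each college, better terms are preferred. Profiles are denoted by $P,Q$. A contract is acceptable if it is preferred to $\emptyset$. A {\bf truncation} moves $\emptyset$ up in one student's ranking, which preserves monotonicity.

An {\bf allocation} $\mu\subseteq X$ gives each student $s$ at most one contract. We write $\mu(s)$ for this contract, with $\mu(s)=\emptyset$ if there is none. It is {\bf stable} if its contracts are acceptable, $Ch_c(\mu)=\mu_c$ for all $c$, and there are no $c$ and $Z\ne\mu_c$ such that $Z=Ch_c(\mu\cup Z)$ and all students involved in $Z$ weakly prefer $Z$ to $\mu$. Let $U(\mu)$ be the set of acceptable contracts that their students weakly prefer to their assignments in $\mu$. Then $\mu$ is stable if and only if\footnote{If \eqref{st} holds, IRC gives $Ch_c(Y)=\mu_c$ whenever $\mu_c\subseteq Y\subseteq U(\mu)$, so $\mu$ is stable. If the contracts of $\mu$ are acceptable and $Z=Ch_c(U(\mu))\neq\mu_c$, IRC gives $Z=Ch_c(\mu\cup Z)$, so $Z$ blocks.}
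\begin{equation}\label{st}
Ch_c(U(\mu))=\mu_c\quad\text{for all }c\in C.
\end{equation}

\subsection{Mechanisms}
A {\bf random mechanism} $\M$ assigns a lottery over allocations to each profile. It is {\bf stable} if every allocation with positive probability is stable. It is {\bf $\varepsilon$-strategy-proof} if for every student $s$, all profiles $P,P'$ that differ only in her report, and every $y\in X_s\cup\{\emptyset\}$,
$$\Pr[\M(P')(s)\succeq_s y]\le\Pr[\M(P)(s)\succeq_s y]+\varepsilon,$$
where $\succeq_s$ is her preference in $P$. Equivalently, a misreport raises expected utility by at most $\varepsilon$ for every utility function with values in $[0,1]$ that represents her preferences. A {\bf mechanism} without qualifier is deterministic, and {\bf strategy-proof} means $\varepsilon=0$. As in the maximal domain theorem, mechanisms may depend on the choice functions.

\subsection{Stable and Strategy-Proof Mechanisms}
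A choice function is {\bf regular} if, whenever $Z\subseteq Y$, each contract rejected from $Z$ is rejected from $Y$ (substitutability) and $|Ch_c(Z)|\le|Ch_c(Y)|$ (the law of aggregate demand). {\bf Unit demand} choice functions, which choose at most one contract, are regular by IRC. We write $\DA(P)$ for the outcome of student-proposing deferred acceptance.

\begin{proposition}[\citealp{HM,HK14}]\label{da}
Suppose all choice functions are regular and preferences are strict.
\begin{enumerate}
\item $\DA(P)$ is the student-optimal stable allocation, and $U(\DA(P))$ is the set of contracts offered in the algorithm. The same students are matched in all stable allocations, and $\DA$ is strategy-proof.
\item If a student truncates her list, the set of offers weakly shrinks and all other students are weakly better off. If she is matched after the truncation, the outcome is unchanged.
\end{enumerate}
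\end{proposition}
The second part holds because the order of offers is irrelevant, so that the run for the truncated profile is the beginning of a run for the original one.

A sequence of distinct contracts in $X_c$ is {\bf observable} if each contract is preceded by all contracts in $X_c$ of the same student with better terms, and none of that student's contracts is chosen from the set of its predecessors. {\bf Observable substitutability} requires that the rejected set weakly grows along each observable sequence. The {\bf observable law of aggregate demand} requires the same of the number of chosen contracts. A choice function is {\bf admissible} if it has both properties. Two choice functions are {\bf equivalent} if exchanging them never changes the outcome of the cumulative offer algorithm under monotone preferences.

\begin{proposition}[\citealp{Schlegel,HKW}]\label{max}
A choice function is admissible if and only if it is equivalent to a regular one. If all choice functions are admissible, a stable and strategy-proof mechanism exists. If $X=C\times S\times T$, $|C|\ge2$ and $Ch_c$ is inadmissible, then there are unit demand choice functions for the other colleges for which no such mechanism exists. The last statement also holds if all strict preferences are allowed.
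\end{proposition}

\section{Results}
\subsection{Almost Strategy-Proof Mechanisms}\label{sec:open}
We begin with an example that shows how small probabilities can be multiplied. We write $s^H$ and $s^L$ for the contracts of student $s$ with college $c$ with and without a stipend.

\begin{example}\label{pairs}
There is one college and there are $g\ge2$ pairs of students $\{a_t,b_t\}$. Choice function $G_1$ selects $Y^{\min}$. Choice function $G_0$ selects all offered $L$-contracts, selects $b_t^H$ if it is offered and no $L$-contract of pair $t$ is, and selects $a_t^H$ if it is the only offer of pair $t$. Both are regular. Let $B=\{b_1^L,\dots,b_g^L\}$ and
\begin{equation}\label{pairch}
Ch_c(Y)=\begin{cases}
B&\text{if }B\subseteq Y,\\
G_1(Y)&\text{if }B\not\subseteq Y\text{, and }b_t^L\in Y,\ a_t^L\notin Y\text{ for some }t,\\
G_0(Y)&\text{otherwise.}
\end{cases}
\end{equation}
Offering $a_t^H,b_t^H,a_t^L,b_t^L$ for $t=1,\dots,g$ is observable, and the last offer reduces the number of chosen contracts from $2g-1$ to $g$. So $Ch_c$ is inadmissible.

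Call a pair clean if both members find their $L$-contracts acceptable, and suppose $K\ge2$ pairs are clean. Deferred acceptance under $G_0$ gives none of their members a stipend. Now pick distinct clean pairs $h,h'$, give stipends to $a_h$, to $b_{h'}$ and to all applicants outside the clean pairs, and admit the remaining applicants without a stipend. This allocation is stable by the second line of~\eqref{pairch}. Use it with probability $K!/g!$, with $(h,h')$ drawn uniformly. Otherwise, and whenever $K\le1$, use deferred acceptance under $G_0$.

Consider a student who faces $\kappa\ge2$ other clean pairs. If her own pair is not clean, she is treated as under $G_1$ with probability $\kappa!/g!$. If it is clean, the probability is $\frac{1}{\kappa+1}\cdot\frac{(\kappa+1)!}{g!}$, which is the same. Her report affects this probability only if $\kappa=1$, and then by $1/g!$. Yet for $K=g$ deferred acceptance is never used, so the first line of~\eqref{pairch} is never reached.\qed
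\end{example}

The example extends to competing colleges as long as there are no other students, see Theorem~\ref{closed}. Other students create a new difficulty. They can push members of the pairs back to $c$, and they benefit when a stipend draws a rival away. Our first theorem overcomes this with a different college.

\begin{theorem}\label{open}
For each $k\ge1$ there is a monotone choice function $Ch_c$ for $12k+1$ students and two terms that violates observable substitutability and has the following property. In every market obtained by adding students who have no contracts with $c$ and colleges with regular choice functions, there is a stable and $2^{-k}$-strategy-proof random mechanism.
\end{theorem}

The added colleges may have arbitrary contracts with old and new students. The students of $c$ are a student $u$ and $g=4k$ {\bf groups} $\{a_t,b_t,e_t\}$, $t=1,\dots,g$. We call $a_t$ and $b_t$ {\bf candidates}. The groups are divided into $k$ {\bf blocks} of four consecutive groups. Group $t$ is {\bf full} in $Y$ if $a_t^L,b_t^L,e_t^L\in Y$. It is {\bf flagged} in $Y$ if $e_t^L\in Y$ and $a_t^L,b_t^L\notin Y$. The college chooses those of the following contracts that are in $Y$:
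\begin{enumerate}
\item[(i)] all $L$-contracts of group members, and $e_t^H$ if $Y$ has no $L$-contract of group $t$;
\item[(ii)] $a_h^H$ and $b_h^H$ for each flagged group $h$;
\item[(iii)] if exactly one group $h$ is flagged, and the first other group $t$ that is not full lies in the block directly after that of $h$: the contract $s^H$, unless $s^L\in Y$, where $s=a_t$ if $h$ is odd and $s=b_t$ if $h$ is even;
\item[(iv)] if all groups are full: the contract of $u$ in $Y^{\min}$.
\end{enumerate}
This choice function is monotone. It satisfies IRC because the $L$-contracts of group members are always chosen and determine which clauses apply. The sequence $u^H$, followed by $a_t^H,a_t^L,b_t^H,b_t^L,e_t^H,e_t^L$ for $t=1,\dots,g$, is observable. Along it, $u^H$ is first rejected and finally chosen, so observable substitutability fails.

The mechanism gives candidates a chance of a stipend that doubles from block to block. The two candidates of a full group receive their stipends together, which flags the group. A candidate of the first group that is not full receives hers when one of two groups of the previous block is flagged. If deferred acceptance would fill all groups, the chances add up to one, so clause (iv) never applies. The main step is to show that a student who benefits from someone's stipend cannot change its probability, except in the first block. The proof is in Appendix~\ref{A}.

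\subsection{The Threshold for the Maximal Domain Result}
With a fixed set of students, smaller gains are possible.

\begin{theorem}\label{closed}
Let $X=C\times S\times T$, $|S|=n$ and $|T|=m\ge2$. In each of the following cases there is a choice function $Ch_c$ violating the observable law of aggregate demand such that, for all regular choice functions of the other colleges, a stable and $\varepsilon$-strategy-proof random mechanism exists:
\begin{enumerate}
\item $n\ge4$ and $\varepsilon=1/\lfloor n/2\rfloor!$;
\item $n\ge3$ and $\varepsilon=2^{-k}$, where $k=\lfloor(nm-n-1)/3\rfloor\ge1$.
\end{enumerate}
\end{theorem}

The next theorem limits all constructions of this kind. It assumes nothing about choice functions beyond IRC. Both theorems are proved in the appendix.

\begin{theorem}\label{round}
Let $|S|=n\ge2$ and $|X|\ge2$. Suppose there is a stable and $\varepsilon$-strategy-proof random mechanism. Then there is a stable and strategy-proof mechanism on the same preference domain if
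\begin{enumerate}
\item preferences are monotone and $\varepsilon\le n^{-|X|}/8$, or
\item all strict preferences are allowed and $\varepsilon\le|X|^{-n}/4$.
\end{enumerate}
\end{theorem}

Fix $C$ with $|C|\ge2$, and let $X=C\times S\times T$ with $n$ students and $m$ terms. Let $\varepsilon^*(n,m)$ be the infimum of those $\varepsilon$ for which some inadmissible $Ch_c$ allows a stable and $\varepsilon$-strategy-proof random mechanism against all unit demand choice functions of the other colleges. Thus the necessity part of Proposition~\ref{max} extends to every $\varepsilon<\varepsilon^*(n,m)$ and to no $\varepsilon>\varepsilon^*(n,m)$.

\begin{corollary}\label{rate}
For $n\ge3$, $m\ge2$ and $(n,m)\neq(3,2)$,
$$\tfrac18\,n^{-2nm}\le\varepsilon^*(n,m)\le\min\Big\{\frac1{\lfloor n/2\rfloor!},\ 2^{-\lfloor(nm-n-1)/3\rfloor}\Big\}.$$
Hence $\varepsilon^*(n,m)=n^{-\Theta(n)}$ for fixed $m\ge2$, and $\varepsilon^*(n,m)=2^{-\Theta(m)}$ for fixed $n\ge3$.
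\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{closed}. Let $Ch_c$ be inadmissible, and consider the market with $c$ and one other college $d$. It has $2nm$ contracts. By Proposition~\ref{max}, it has no stable and strategy-proof mechanism for some unit demand $Ch_d$. By Theorem~\ref{round}, it has no stable and $\varepsilon$-strategy-proof random mechanism with $\varepsilon\le n^{-2nm}/8$. Let the remaining colleges reject everything. Such a random mechanism for the whole market would give one for the small market, by restriction to profiles that rank the remaining colleges' contracts last in a fixed monotone order.
\end{proof}

The same argument, with $n=12k+1$ and $m=2$, shows that the exponent in Theorem~\ref{open} is optimal up to a factor of order $\log n$.

\begin{remark}
If all strict preferences are allowed, the proof gives the lower bound $(2nm)^{-n}/4$. Take three students and $100$ salaries. Under monotone preferences, the college in the second part of Theorem~\ref{closed} allows gains below $10^{-29}$ against all regular competitors. If students may rank salaries freely, a single unit demand competitor forces a gain above $10^{-9}$ for the same college.\qed
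\end{remark}

\begin{remark}
Equivalent choice functions need not allow the same almost strategy-proof stable mechanisms. If all choice functions are regular, a matched student secures her $\DA$ contract by truncating just below it (Proposition~\ref{da}). So a stable and $\varepsilon$-strategy-proof random mechanism differs from $\DA$ with probability at most $n\varepsilon$. Now delete the first line of~\eqref{pairch} and the condition $B\not\subseteq Y$. The resulting choice function agrees with $G_0$ along observable sequences, so it is equivalent to $G_0$. The mechanism of Example~\ref{pairs} remains stable and $1/g!$-strategy-proof. But when all pairs are clean, it Pareto dominates $\DA$ for the students with probability one.\qed
\end{remark}

\section{Conclusion}
Equivalence to a regular choice function is necessary for stable and strategy-proof matching against unit demand competitors. It remains necessary if lotteries and sufficiently small gains from manipulation are allowed, but exponentially small gains are already enough to escape it. Our colleges are built for this purpose, and we do not claim that every inadmissible college allows small gains. They show that a useful lower bound for a particular market has to use more than the failure of admissibility.

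Two gaps remain. If $n$ and $m$ grow together, $\log(1/\varepsilon^*)$ lies between the orders $nm$ and $nm\log n$. And we do not know whether the rates of Theorem~\ref{closed} can be attained when further students may enter, as they may in Theorem~\ref{open}.

\appendix
\section{Proof of Theorem~\ref{open}}\label{A}
We work with an auxiliary {\bf base market}, in which $c$ is replaced by colleges $\gamma_1,\dots,\gamma_g$. College $\gamma_t$ has the contracts $a_t^L,b_t^L,e_t^L,e_t^H$ and chooses by clause (i). The other contracts of $c$ are deleted. All base colleges, including the competitors of $c$, are regular. In this section $\DA$ refers to the base market.

Let $N(P)$ be the vector of the numbers of contracts of the base colleges in $\DA(P)$, with entry $N_t(P)$ for $\gamma_t$. By Proposition~\ref{da} and the law of aggregate demand, a truncation weakly lowers every entry. Let $P^{-o}$ be the profile in which student $o$ truncates her whole list. Then
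\begin{equation}\label{un}
N(P^{-o})=N(P)\quad\text{if $o$ is unmatched in }\DA(P),
\end{equation}
because every matched student remains matched, so that the sum of the entries does not fall.

Write $\mu_0=\DA(P)$. For a candidate $j$, let $P^j$ be the profile in which everything that $j$ ranks below $j^H$ is made unacceptable. Let $\mu_j$ be $\DA(P^j)$, with $j^H$ added if $j$ is unmatched and finds it acceptable. This is the deferred acceptance outcome when one more college always accepts $j^H$. So $\mu_0$ and all $\mu_j$ are strategy-proof as functions of $P$. Every student weakly prefers $\mu_j$ to $\mu_0$. Let $D_j$ be the set of students who strictly prefer it. If $D_j\ne\emptyset$, then $j$ is unmatched in $\DA(P^j)$ and $\mu_j(j)=j^H$.

\begin{lemma}\label{inv}
If $o\in D_j$, then $N(P^j)=N(P^{-o})$.
\end{lemma}
\begin{proof}
For $o=j$, apply \eqref{un} to $P^j$. Otherwise, obtain $Q$ from $P$ by truncating the list of $o$ just below $\mu_j(o)$. Then $\DA(Q^j)=\DA(P^j)$. Student $o$ is unmatched in $\DA(Q)$, since otherwise $\DA(Q)=\mu_0$ would give her at least $\mu_j(o)$. The students matched in $\DA(Q^j)$ include $o$ and all students other than $j$ who are matched in $\DA(Q)$. Hence the inequality $N(Q^j)\le N(Q)$ is an equality, and \eqref{un} gives
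\[N(P^j)=N(Q^j)=N(Q)=N(P^{-o}).\qedhere\]
\end{proof}

\begin{lemma}\label{full}
Let $N_h(P)=3$ and $j\in\{a_h,b_h\}$. Then $\mu_j(j)=j^H$, the other two members of group $h$ keep their $L$-contracts in $\mu_j$, and $N(P^j)$ differs from $N(P)$ only in that $N_h(P^j)=2$. Moreover, $D_{a_h}\cap D_{b_h}=\emptyset$.
\end{lemma}
\begin{proof}
Since $\mu_0(j)=j^L$ is unacceptable in $P^j$, we have $D_j\neq\emptyset$, $\mu_j(j)=j^H$ and $N_h(P^j)\le2$. All other matched students remain matched, so the sum of the entries of $N$ falls by at most one. This determines $N(P^j)$. If $\gamma_h$ holds two contracts, both are $L$-contracts.

Suppose $o\in D_{a_h}\cap D_{b_h}$. By what we just proved, $o\ne a_h,b_h$. Take $j=a_h$ and $Q$ as in the proof of Lemma~\ref{inv}. Contracts $b_h^L$ and $e_h^L$ are offered under $Q^j$, hence under $Q$. As $N_h(Q)=2$, contract $a_h^L$ is not offered under $Q$, and hence not under $P^{-o}$. By symmetry, neither is $b_h^L$. So $N_h(P^{-o})\le1$, contradicting Lemma~\ref{inv}.
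\end{proof}

Let $\tau$ be the first group with $N_\tau(P)<3$, and $\tau=g+1$ if there is none. A candidate $j$ of group $t$ is {\bf eligible} if $N_h(P^j)=3$ for all $h<t$. Candidates of groups before $\tau$ are eligible by Lemma~\ref{full}. Those of groups after $\tau$ are not, as $N(P^j)\le N(P)$. A candidate $j$ of group $\tau$ is {\bf active} if she is eligible and $D_j\neq\emptyset$.

\begin{lemma}\label{join}
Let $F$ be a nonempty set of groups before $\tau$. Let $J$ consist of their candidates and at most one active candidate. Let $\nu_J$ give each student her best assignment among the $\mu_j$, $j\in J$. Then:
\begin{enumerate}
\item the sets $D_j$, $j\in J$, are pairwise disjoint;
\item each base college chooses from $U(\nu_J)$ exactly its contracts in $\nu_J$;
\item in $U(\nu_J)$, the flagged groups are those in $F$, all other groups before $\tau$ are full, and group $\tau$, if it exists, is not full.
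\end{enumerate}
\end{lemma}
\begin{proof}
For $h\in F$ and $j\in J$, the entry $N_h(P^j)$ is $2$ if $j$ is in group $h$ and $3$ otherwise. So Lemma~\ref{inv} gives disjointness for candidates of different groups. Lemma~\ref{full} gives it within a group.

Let $W=U(\nu_J)=\bigcap_{j\in J}U(\mu_j)$. Each base contract of $\nu_J$ lies in $W$ and is chosen from some $U(\mu_j)$. By substitutability it is chosen from $W$. To see that nothing else is chosen, let $(\mu^*,N^*)=(\mu_s,N(P^s))$ if $J$ contains an active candidate $s$, and $(\mu^*,N^*)=(\mu_0,N(P))$ otherwise. Since $W\subseteq U(\mu^*)$, each base college $d$ chooses at most $N^*_d$ contracts from $W$. For $h\in F$ we have $a_h^L,b_h^L\notin W$, so $\gamma_h$ chooses at most $1=N^*_h-2$. In total, at most $\sum_dN^*_d-2|F|$ contracts are chosen. On the other hand, every student with a base contract in $\mu^*$ has one in $\nu_J$, except for the $2|F|$ candidates of the groups in $F$. So all these bounds are attained. This proves the second part, and shows that $\gamma_t$ chooses $N_t^*$ contracts for each $t\notin F$. The statements on full groups follow.

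For $h\in F$, each $\mu_j$ with $j\in J$ contains $e_h^L$, so $h$ is flagged. Let $t\notin F$ and $e_t^L\in W$. In the run leading to $\mu^*$, contract $e_t^H$ was rejected before $e_t^L$ was offered, because preferences are monotone. So $a_t^L$ or $b_t^L$ was offered, and $N_t^*\ge2$. Hence $\gamma_t$ chooses at least two contracts from $W$, and $t$ is not flagged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{open}]
Let $w=1/(4(2^k-1))$. Give each group $h$ of the $i$th block the weight $w_h=2^{i-1}w$, and each candidate $j$ the weight $w_j$ of her group. The weights of the groups sum to one. If $\tau\le g$ lies in the block directly after that of $h$, the {\bf target} of $h$ is $a_\tau$ for odd $h$ and $b_\tau$ for even $h$. Otherwise $h$ has no target. The lottery $\M(P)$ is composed as follows.
\begin{itemize}
\item For each $h<\tau$ without a target, it puts probability $w_h$ on $\nu_J$ with $J=\{a_h,b_h\}$.
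\item For each $h$ with an active target $s$, it puts probability $w_h$ on $\nu_J$ with $J=\{a_h,b_h,s\}$.
\item For each target that is not active, let $h,h'$ be the two groups with this target. It puts probability $w_h=w_{h'}$ on $\nu_J$ with $J=\{a_h,b_h,a_{h'},b_{h'}\}$.
\end{itemize}
The remaining probability goes to $\mu_0$, for which we set $J=\emptyset$.

\medskip\noindent{\bf Stability.}
The contracts of $\nu_J$ outside the base market are the $j^H$ with $j\in J$. By the third part of Lemma~\ref{join}, these are exactly the contracts that clauses (ii) and (iii) choose from $U(\nu_J)$, and clause (iv) does not apply. With the second part, \eqref{st} follows. If $\tau=g+1$, no group has a target and $\mu_0$ has probability zero. If $\tau\le g$, not all groups are full in $U(\mu_0)$. None is flagged, since $e_t^L$ is offered only after $a_t^L$ or $b_t^L$. So only clause (i) applies, and $\mu_0$ is stable.

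\medskip\noindent{\bf Incentives.}
Let $p_j$ be the probability that $j\in J$. If $j$ is not eligible, $p_j=0$. If $j$ is eligible and $D_j\ne\emptyset$, then $p_j=w_j$, because an active candidate is the target of two groups of half her weight. The only exception is that $p_{a_\tau}=p_{b_\tau}=0$ when $\tau$ lies in the first block. The exceptional candidates have total weight $2w$.

Fix a student $o$, an outcome $y$ and a misreport leading to $P'$. We mark the objects for $P'$ by primes. If $\mu_0(o)\succeq_o y$, the truth gives her at least $y$ with certainty. So let $y\succ_o\mu_0(o)$, and let $A$ be the set of candidates $j$ who are eligible at $P$ and satisfy $\mu_j(o)\succeq_o y$. We have $o\in D_j$ for all $j\in A$, so by Lemma~\ref{join} no $J$ contains two members of $A$. Hence
$$\Pr[\M(P)(o)\succeq_o y]=\sum_{j\in A}p_j\ge\sum_{j\in A}w_j-2w.$$
Suppose a draw $J'$ at $P'$ gives $o$ at least $y$. Since $\mu_0$ is strategy-proof, her assignment is not $\mu'_0(o)$. So it is $\mu'_j(o)$ for some $j\in J'$ with $o\in D'_j$. Since $\mu_j$ is strategy-proof, $\mu_j(o)\succeq_o y$, and thus $o\in D_j$. Applying Lemma~\ref{inv} at both profiles gives
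$$N(P^j)=N(P^{-o})=N((P')^{-o})=N((P')^j).$$
As $j$ is eligible at $P'$, she is eligible at $P$, so $j\in A$. Therefore
$$\Pr[\M(P')(o)\succeq_o y]\le\sum_{j\in A}p'_j\le\sum_{j\in A}w_j.$$
The gain is at most $2w\le2^{-k}$.
\end{proof}

\section{Proof of Theorem~\ref{closed}}
A contract $x$ of a college $d\ne c$ is {\bf void} if $Ch_d(\{x\})=\emptyset$. By substitutability and IRC, void contracts are never chosen and never affect a choice. By the law of aggregate demand, $d$ chooses some contract from any set that contains one of its non-void contracts. A contract with $c$ is {\bf clean} at $P$ if it is acceptable and its student prefers it to all non-void contracts with other colleges.

\begin{lemma}\label{mix}
Let $\varphi_0,\dots,\varphi_k$ be strategy-proof mechanisms. Suppose that for all $s$ and $P$, the assignment $\M(P)(s)$ is distributed like $\varphi_i(P)(s)$, where $i$ is drawn from a distribution $\lambda_{s,P}$. If changing the report of $s$ changes $\lambda_{s,P}$ by at most $\varepsilon$ in total variation, then $\M$ is $\varepsilon$-strategy-proof.
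\end{lemma}
\begin{proof}
Let $I=\{i:\varphi_i(P)(s)\succeq_s y\}$. The truth gives at least $y$ with probability $\lambda_{s,P}(I)$. A misreport does so with probability at most $\lambda_{s,P'}(I)$.
\end{proof}

\begin{proof}[Proof of the first part]
Let $g=\lfloor n/2\rfloor$ and take $Ch_c$ from Example~\ref{pairs}, where $H$ and $L$ are the two best terms and contracts with other terms are ignored. If $n$ is odd, let $u$ be the remaining student. Add $u^H$ to $B$, let $G_0$ and $G_1$ always accept it, and ignore her other contracts. Removing a rejected contract never changes which line of~\eqref{pairch} applies, so IRC holds. Along the sequence in the example, preceded by $u^H$ if $n$ is odd, the number of chosen contracts falls from $n-1$ to $n-g$.

Let $\varphi_i$ be deferred acceptance with $G_i$ in place of $Ch_c$. Call a pair clean if both of its $L$-contracts are clean. Its members get their $H$-contracts under $\varphi_1$ and their $L$-contracts under $\varphi_0$. Let $K$ be the number of clean pairs. If $K\ge2$, then with probability $K!/g!$ draw an ordered pair $(h,h')$ of distinct clean pairs uniformly, and modify $\varphi_1(P)$ by giving all members of clean pairs except $a_h$ and $b_{h'}$ their $L$-contracts. In all other events select $\varphi_0(P)$.

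The modification adds to $U(\varphi_1(P))$ only void contracts and the assigned $L$-contracts. The new set contains $b_h^L$, but neither $a_h^L$ nor $b_{h'}^L$. So $c$ chooses according to $G_1$, and \eqref{st} holds. The allocation $\varphi_0(P)$ is used only if $K<g$. Under $G_0$, contract $b_t^L$ is offered only after $a_t^L$, so $\varphi_0(P)$ is stable unless all of $B$ is offered. In that case $\varphi_0(P)$ assigns all students to $c$ and gives all paired students their $L$-contracts. The other colleges are then empty and have received only void offers, so that $K=g$. Hence the random mechanism is stable.

Let $\kappa$ be the number of clean pairs that do not contain student $s$. It does not depend on her report. As computed in the example, her assignment is a mixture of $\varphi_0(P)(s)$ and $\varphi_1(P)(s)$. The weight on $\varphi_1$ is $\kappa!/g!$ if $\kappa\ge2$, and $0$ or $1/g!$ if $\kappa\le1$. Lemma~\ref{mix} applies.
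\end{proof}

\begin{proof}[Proof of the second part]
Number the contracts of $c$ by $1,\dots,nm$, so that student $i$ has the contracts $i,i+n,\dots,i+(m-1)n$, from best to worst. For $Y\subseteq X_c$ write $Z=Y^{\min}$. Call $Z$ {\bf tight} if $|Z|=n$ and its $n-1$ largest elements are consecutive integers. Define
$$Ch_c(Y)=\begin{cases}
\{nm\}&\text{if }nm\in Y,\\
Z\setminus\{\min Z\}&\text{if $nm\notin Y$ and $Z$ is tight},\\
Z&\text{otherwise.}
\end{cases}$$
To check IRC, the only case to consider is the removal of $\min Z$ in the second line. This deletes the smallest element of $Z$ or replaces it by a smaller one, so the choice is unchanged. The sequence $1,2,\dots,nm$ is observable, and its last offer reduces the number of chosen contracts from $n-1$ to $1$.

Let $\theta_i=3i+1$ and $V_i=\{\theta_i,\dots,\theta_i+n-1\}$ for $i=0,\dots,k$. By the choice of $k$, all elements of these sets are smaller than $nm$. Let $\varphi_i$ be deferred acceptance when $c$ chooses $Z\setminus\{\min Z\}$ if $|Z|=n$ and $\min Z<\theta_i$, and chooses $Z$ otherwise. This choice function is regular, since additional offers can only add students to $Z$ or raise their numbers. We start from the lottery that selects $\varphi_i(P)$ with probability $f_i$, where $f_0=2^{-k}$ and $f_i=2^{i-1-k}$ for $i\ge1$. Note that $f_j=\sum_{i<j}f_i$ for $j\ge1$. We delete void contracts from all lists when we run the algorithm.

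\medskip\noindent{\bf Case 1: Some student has no clean contract.}
She either makes no offer, or she first applies to another college, which holds some student from then on. College $c$ rejects nobody until all $n$ students have applied to it, so this never happens. Hence $c$ receives only best-term offers from at most $n-1$ students, and $Ch_c$ accepts them too. All $\varphi_i(P)$ are stable, and we keep the lottery.

\medskip\noindent{\bf Case 2: Every student has a clean contract.}
Take each student's clean contract with the largest number, and let $\tau$ be the smallest of these. Then $1,\dots,\tau+n-1$ are clean. In the algorithm, $c$ rejects $1,2,\dots$ in turn. If $\theta_i\le\tau$, then $\varphi_i(P)=V_i$. If $\theta_i>\tau$, the student of contract $\tau$ leaves for an empty college or remains unmatched, and $c$ keeps $\tau+1,\dots,\tau+n-1$. This outcome is stable, because $\{\tau,\dots,\tau+n-1\}$ is tight and $\tau+n-1<nm$. It remains to replace $V_0,\dots,V_j$, where $j\le k$ is the largest index with $\theta_j\le\tau$.

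If $j=0$, move the probability $f_0$ to $\varphi_k(P)$. If $j\ge1$, let $s$ be the student of contract $x=\theta_j+n-2\in V_j$. For each $i<j$, exchange the contracts of $s$ between $V_i$ and $V_j$, and give each of the two resulting allocations probability $f_i$. Since $f_j=\sum_{i<j}f_i$, no student's lottery changes. Neither allocation is tight:
\begin{itemize}
\item In the one obtained from $V_i$, the largest element is $x\ge\theta_i+n+1$ and the next is at most $\theta_i+n-1$.
\item In the one obtained from $V_j$, the new contract of $s$ is at most $x-n<\theta_j$. So the $n-1$ largest elements form $V_j\setminus\{x\}$, which contains $x-1$ and $x+1$ because $n\ge3$.
\end{itemize}
Thus $c$ chooses each of these allocations $\mu$ from $U(\mu)$. All assigned contracts are clean, so the other colleges have only void contracts in $U(\mu)$. By \eqref{st}, $\mu$ is stable.

In both cases, each student faces the mixture of the $\varphi_i$ with weights $f_i$, except that the weight $2^{-k}$ may be moved from $\varphi_0$ to $\varphi_k$. Lemma~\ref{mix} applies.
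\end{proof}

\section{Proof of Theorem~\ref{round}}
\begin{proof}
Let $\M$ be stable and $\varepsilon$-strategy-proof. We find a stable mechanism $\varphi$ and a number $\delta$ with $2\delta+\varepsilon<1$ such that $\Pr[\M(P)\ne\varphi(P)]\le\delta$ for all $P$. Then $\varphi$ is strategy-proof, since a profitable misreport under $\varphi$ would gain at least $1-2\delta>\varepsilon$ under $\M$. By \eqref{st}, a stable allocation $\mu$ is determined by $U(\mu)$. So it suffices to show that $U(\M(P))$ is a fixed set outside an event of probability at most $\delta$, and to let $\varphi(P)$ be a most likely outcome of $\M(P)$.

\medskip\noindent{\bf Monotone preferences.}
We prove the bound $\delta_\ell=4\varepsilon(n^\ell-1)$ by induction on the total number $\ell$ of acceptable contracts in $P$. For $\ell=0$, only the empty allocation is stable. Let $\ell\ge1$, let $s$ be a student with an acceptable contract, and let $z$ be her worst acceptable contract. Let $Q$ be the truncation that makes only $z$ unacceptable. For each $y\succ_s z$, the set of outcomes that $s$ ranks at least as high as $y$ is the same in $P$ and $Q$. By the incentive constraints in both directions, its probabilities under $\M(P)$ and $\M(Q)$ differ by at most $\varepsilon$.

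If $\varphi(Q)$ gives $s$ a contract, it follows that she receives this contract in $\M(P)$ with probability at least $1-\delta_{\ell-1}-2\varepsilon$. If $\varphi(Q)$ leaves her unmatched, she receives $z$ or $\emptyset$ with probability at least $1-\delta_{\ell-1}-\varepsilon$, and for both outcomes $U(\M(P))_s$ is the set of all her acceptable contracts. Summing over students, $U(\M(P))$ is a fixed set outside an event of probability at most $n(\delta_{\ell-1}+2\varepsilon)\le\delta_\ell$. Finally, $\varepsilon\le n^{-|X|}/8$ implies $2\delta_{|X|}+\varepsilon<1$.

\medskip\noindent{\bf Unrestricted preferences.}
We prove the bound $\delta_\ell=2\varepsilon(|X|^\ell-1)$ by induction on the number $\ell$ of students with at least two acceptable contracts. For any other student $s$, the set $U(\mu)_s$ is the same in all stable allocations. This settles $\ell=0$. Let $s$ have at least two acceptable contracts. For $x\in X_s$, obtain $Q^x$ from $P$ by letting her find only $x$ acceptable. Let $O=\{x\in X_s:x\in\varphi(Q^x)\}$, and let $y$ be her best element of $O\cup\{\emptyset\}$ under $P$.

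For $x\notin O$, the incentive constraint at $Q^x$ shows that she receives $x$ in $\M(P)$ with probability at most $\delta_{\ell-1}+\varepsilon$. If $y\in O$, the constraint at $P$ against the report in $Q^y$ gives the same bound for receiving less than $y$. If $y=\emptyset$, she never receives less. Hence she receives $y$ outside an event of probability at most $|X_s|(\delta_{\ell-1}+\varepsilon)$. Summing over students gives $|X|(\delta_{\ell-1}+\varepsilon)\le\delta_\ell$. Finally, $\varepsilon\le|X|^{-n}/4$ implies $2\delta_n+\varepsilon<1$.
\end{proof}
\end{document}
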